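\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Av}{Av}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\smin}{\sigma_{\min}}

\title{Fractional short-time decay exponents of distributed port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponents $a$ for which the semigroup of a first-order port-Hamiltonian (pH) system on an interval can satisfy $1-\|T(t)\|^2\asymp t^a$ as $t\to0_+$. Suppose that the Hamiltonian density is constant and that the boundary conditions either damp the full trace at one end-point or are periodic. Then the norm either stays equal to one for some time or has such an exponent, and the exponents that occur form an explicit set of rational numbers. Below $5$, this set consists exactly of the numbers $5-4/k$, that is, $1,3,\frac{11}{3},4,\frac{21}{5},\dots$. An example with exponent $\frac72$ shows that the restriction on the boundary conditions cannot be dropped. For continuously differentiable densities, the set of exponents is $\{1\}\cup[3,\infty)$.
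\end{abstract}

\section{Introduction}

Strings, beams, transmission lines and networks of these can be modeled as distributed port-Hamiltonian (pH) systems \cite{JZ}. After scaling the spatial domain to $[0,1]$, such a system reads
\begin{equation}\label{pH}
\begin{split}
\partial_t x(t,\zeta)&=(P_1\partial_\zeta+G_0)\bigl(H(\zeta)x(t,\zeta)\bigr),\qquad x(0,\cdot)=x_0,\\
0&=W_B\begin{pmatrix}(Hx)(t,1)\\(Hx)(t,0)\end{pmatrix}.
\end{split}
\end{equation}
Under Assumption~\ref{ass} below, its solutions are given by a contraction semigroup $(T(t))_{t\ge0}$. We say that the system has the \emph{decay exponent} $a$ if there are $c_1,c_2,t_0>0$ with
\[
1-c_1t^a\le\|T(t)\|^2\le1-c_2t^a,\qquad 0\le t\le t_0,
\]
and that it has a \emph{plateau} if $\|T(t)\|=1$ for all small $t$.

Decay exponents are studied in the theory of hypocoercivity. For hypocoercive matrices \cite{AAC} and bounded operators \cite{AAMN}, the exponent is an odd integer determined by a Kalman-type condition. The same integers govern the cost of fast controls \cite{Sei}. Gernandt and Roschkowski \cite[Proposition~4]{GR} used a local energy method to show that \eqref{pH} has a plateau whenever $G_0$ is skew-symmetric. For symmetric $G_0$, constant $H$ and periodic boundary conditions, they obtained odd exponents modulo equilibria under a hypocoercivity assumption \cite{GR2}, extending \cite{AAMN2}. The recent work \cite{RG} transfers short-time estimates from one Fourier mode to all higher ones, also for unbounded mode operators. In \cite{AAMN2,GR2,RG}, the conservative part of a mode is a multiple of one fixed operator. This fails for \eqref{pH} with a general dissipative $G_0$, which the framework of \cite{GR} allows. Moreover, non-periodic boundary conditions are left as future work in \cite{GR2}.

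In this work, we ask what remains of the plateau, and of the odd exponents, for general dissipative $G_0$. The answer involves the sets
\begin{equation}\label{sets}
\begin{split}
\mathcal N&=\mathbb N_0\cup\Bigl\{\frac{j'l-jl'}{j'+l-j-l'}\ \Big|\ j,l,j',l'\in\mathbb N_0,\ j\ge1,\ \max\{j,l'\}<\min\{j',l\}\Bigr\},\\
\mathcal E&=\{2\nu+1\mid \nu\in\mathcal N\}=\bigl\{1,\,3,\,\tfrac{11}3,\,4,\,\tfrac{21}5,\,\tfrac{13}3,\,\dots\bigr\}.
\end{split}
\end{equation}
We obtain
\begin{itemize}
\item[(i)] for constant $H$ and the boundary damping condition \eqref{damp}, an algebraic characterization of the plateau and, in its absence, a formula for the decay exponent (Theorem~\ref{thm:formula});
\item[(ii)] a proof that the exponents of these systems form exactly the set $\mathcal E$, and the same for constant $H$ and periodic boundary conditions (Theorem~\ref{thm:set});
\item[(iii)] a proof that the exponents in the full class of \cite{GR}, where $H$ is of class $C^1$, form exactly the set $\{1\}\cup[3,\infty)$ (Theorem~\ref{thm:C1}).
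\end{itemize}
Thus fractional and even exponents appear already for constant coefficients. In the classes of (ii) they are nevertheless quantized: none lies strictly between $3$ and $\frac{11}3$, and they accumulate only at odd integers. Exponents that are not odd come from frequencies of size $t^{-\theta}$ with $0<\theta<1$, so no fixed Fourier mode detects them.

Several of our tools have precedents. Frequency-dependent Kalman conditions are used for the long-time behavior of partially dissipative hyperbolic systems in \cite{BZ,CLSZ}, and it is known from \cite{UDK} that for non-symmetric relaxation the damping can degenerate at high frequencies. Small-time observability rates on the line that are fixed by the depth of a Kalman chain are obtained in \cite{Sim}. The reduction of high-frequency packets to an ordinary differential equation is standard in geometric optics, see \cite{BLS}. The additional ingredients here are an index that compares time and frequency through Newton polygons, and a reconstruction formula that is causal in the spatial variable. The latter replaces the modal decomposition when combined with the two energy methods of \cite{GR}.

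Section~\ref{sec:prelim} recalls the setting and these energy methods. Section~\ref{sec:index} introduces the index, and Section~\ref{sec:short} contains the three theorems. In Section~\ref{sec:strings}, two coupled strings illustrate the exponent $\frac{11}3$ and the role of the boundary conditions. Section~\ref{sec:concl} states what is left open.

\section{Notations and preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $I$ for the identity matrix, and $\smin(M)=\min_{|v|=1}|Mv|$. A dot on a function of time and space denotes the time derivative, and a prime the derivative in $\zeta$. The notation $f\lesssim g$ means that $f$ is at most a constant times $g$ for all sufficiently small $t>0$. The constant may depend on the system and on fixed auxiliary functions, but not on time, frequency or the solution. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

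The following assumption is equivalent to \cite[Assumption~1]{GR}.
\begin{assumption}\label{ass}
The coefficients of \eqref{pH} are real and satisfy:
\begin{itemize}
\item[\rm(a)] $W_B\in\mathbb R^{n\times2n}$ has rank $n$, and $y_1^*P_1y_1\le y_0^*P_1y_0$ for $(y_1,y_0)\in\ker W_B$;
\item[\rm(b)] $H\in C^1([0,1],\mathbb R^{n\times n})$ has symmetric positive definite values;
\item[\rm(c)] $P_1$ is symmetric and invertible, and $G_0+G_0^\top\le0$.
\end{itemize}
\end{assumption}

The right-hand side of \eqref{pH} then defines the generator $A$ of a contraction semigroup on $L^2([0,1],\mathbb C^n)$ with the norm $\|x\|^2=\int_0^1x^*Hx\dd\zeta$, see \cite{GR,JZ}. Its domain $D(A)$ consists of the $x$ with $Hx\in H^1$ that satisfy the boundary condition. Restricting to real states does not change $\|T(t)\|$. For a classical solution $x(t)=T(t)x_0$, $x_0\in D(A)$, and $y=Hx$, the energy loss is
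\begin{equation}\label{balance}
\Delta(t):=\|x_0\|^2-\|x(t)\|^2=-\int_0^t\Bigl([y^*P_1y]_{\zeta=0}^{\zeta=1}+\int_0^1y^*(G_0+G_0^\top)y\dd\zeta\Bigr)\dd s.
\end{equation}
The number $1-\|T(t)\|^2$ is the infimum of $\Delta(t)$ over $x_0\in D(A)$ with $\|x_0\|=1$.

We call the system \emph{damped at one end} if there are $\kappa>0$ and $\zeta_0\in\{0,1\}$ with
\begin{equation}\label{damp}
2\re\langle Ax,x\rangle\le-\kappa\,|(Hx)(\zeta_0)|^2,\qquad x\in D(A).
\end{equation}
This is the classical sufficient condition for exponential stability, see \cite{JZ} and \cite[Theorem~1]{GR}.

One energy method of \cite{GR}, Proposition~3 there, gives \emph{finite propagation speed}: if $\pm HP_1H\le cH$ and $x_0$ vanishes within distance $\varepsilon$ of both end-points, then the boundary values of $x(s)$ vanish for $s<\varepsilon/c$. The other one, Proposition~1 there, implies that energy cannot stay in a thin boundary strip.

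\begin{lemma}\label{lem:strip}
Under Assumption~\ref{ass} there is $\Gamma\ge1$ such that, for $0<h\le\frac12$ and $J=(h,1)$ or $J=(0,1-h)$, every classical solution satisfies
\[
h\,\|x(\Gamma h)\|^2\lesssim\int_0^{\Gamma h}\|x(s)\|_{L^2(J)}^2\dd s,
\]
with a constant independent of $h$.
\end{lemma}
\begin{proof}
Choose $\gamma$ with $\gamma H\ge\pm P_1^{-1}$ and put $\Gamma=2\gamma+1$. The density $E=x^*Hx$ satisfies $|\partial_\zeta E-\partial_s(x^*P_1^{-1}x)|\lesssim E$. Integration over a trapezoid and Gronwall's lemma give, as in \cite[Proposition~1]{GR},
\[
\int_{\gamma h}^{(\gamma+1)h}E(s,\zeta)\dd s\lesssim\int_0^{\Gamma h}E(s,\zeta\pm h)\dd s
\]
whenever $\zeta,\zeta\pm h\in[0,1]$. Integrate over $\zeta\notin J$, choosing the sign so that $\zeta\pm h\in\overline J$. Then add the integral over $J$ and use that $\|x(s)\|$ is non-increasing.
\end{proof}

\section{An index for constant coefficients}\label{sec:index}

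If $H$ is constant, passing to the state $H^{1/2}x$ turns \eqref{pH} into a system with density $I$ and equation
\begin{equation}\label{const}
\dot x=Px'+Gx,\qquad P=H^{1/2}P_1H^{1/2},\quad G=H^{1/2}G_0H^{1/2}.
\end{equation}
In this section, $P$ is any real symmetric matrix, possibly singular, and $G$ is any real matrix with $G+G^\top\le0$. Put
\[
C=(-G-G^\top)^{1/2},\qquad S(z)=zP+G,\qquad c=|P|+1.
\]
Then $|e^{sS(z)}|\le e^{cs\re z}$ for $s\ge0$ and $\re z\ge0$. The smallest energy loss at the frequency $\xi\in\mathbb R$ is
\[
d(t,\xi):=1-|e^{tS(\ii\xi)}|^2=\min_{|v|=1}\int_0^t|Ce^{sS(\ii\xi)}v|^2\dd s.
\]
Let $K(t,z)$ be the $n^2\times n$ matrix obtained by stacking $t^jCS(z)^j$ for $0\le j<n$.

\begin{lemma}\label{lem:kalman}
For $\xi\in\mathbb R$ and $v\in\mathbb C^n$,
\[
\int_0^t|Ce^{sS(\ii\xi)}v|^2\dd s\lesssim t\,(1+t|\xi|)^{2n}\,|K(t,\ii\xi)v|^2.
\]
For $t|\xi|\le1$ the reverse estimate holds too, so that $d(t,\xi)\asymp t\,\smin(K(t,\ii\xi))^2$.
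\end{lemma}
\begin{proof}
Put $B=tS(\ii\xi)$. Interpolating $\mu\mapsto e^{s\mu}$ at the eigenvalues of $B$ gives $e^{sB}=\sum_{j<n}\beta_j(s)B^j$. The eigenvalues have non-positive real parts, so the divided differences are bounded by $1$ for $0\le s\le1$. Newton's formula yields $|\beta_j(s)|\lesssim(1+|B|)^n$, and the first claim follows.

The $\beta_j$ solve the scalar differential equation given by the characteristic polynomial of $B$, with $\beta_j^{(i)}(0)=\delta_{ij}$ for $i<n$. Their Gram matrix in $L^2(0,1)$ is therefore positive definite and continuous in $B$. Since $B$ stays bounded for $t|\xi|\le1$, the second claim follows by compactness.
\end{proof}

The index has two parts, and the first describes the limit $\xi\to\infty$. Let $p_k$ be the distinct eigenvalues of $P$, with orthogonal eigenprojections $\Pi_k$, and put $G_k=\Pi_kG\Pi_k$. Define $m$ as the smallest number in $\mathbb N_0$ such that
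\begin{equation}\label{defm}
CG_k^j\Pi_kv=0\ \text{ for all $k$ and all $0\le j\le m$}\quad\Longrightarrow\quad v=0,
\end{equation}
and put $m=\infty$ if there is no such number.

For large $|z|$, let $\Pi_k(z)$ be the Riesz projection of $P+G/z$ for the eigenvalues near $p_k$, see \cite[Chapter~II]{Kato}. These projections sum to $I$ and are holomorphic at infinity with $\Pi_k(\infty)=\Pi_k$. Since $(P-p_k)\Pi_k=0$, the function $B_k(z)=(S(z)-p_kz)\Pi_k(z)$ is holomorphic at infinity as well, and $B_k(z)=\Pi_k(z)B_k(z)$ gives $B_k(\infty)=G_k$. We have
\begin{align}
e^{s(S(z)-p_kz)}\Pi_k(z)&=e^{sB_k(z)}\Pi_k(z),\label{cluster}\\
\Pi_k(z)&=\sum_{i<n}c_{ki}(z)\,z^{-i}(S(z)-p_kz)^i,\label{riesz}
\end{align}
with scalar functions $c_{ki}$ that are holomorphic at infinity. For \eqref{riesz}, write the resolvent in the Riesz integral as a polynomial in $P+G/z-p_k$ by the Cayley--Hamilton theorem.

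Suppose that $m<\infty$. Let $\mathcal O(z)$ be the stack of the matrices $CB_k(z)^j\Pi_k(z)$ for all $k$ and $j\le m$. It is injective at infinity. Hence for large $|z|$ it has the bounded holomorphic left inverse $(\mathcal O(\infty)^*\mathcal O(z))^{-1}\mathcal O(\infty)^*$. Each block of $\mathcal O(z)$ is $C$ times a polynomial in $S(z)$, so $K(t,z)$ is injective for large $|z|$ too.

The second part of the index describes frequencies between $1$ and $1/t$. Let $V:\mathbb C\to\ker C$ be a non-zero polynomial. There are $j<n$ with $CS^jV\not\equiv0$, and all of them satisfy $j\ge1$. Using only these $j$, define
\[
l_j(V)=j+\deg V-\deg(CS^jV)\in\mathbb N_0,\qquad f_V(\theta)=\min_j\bigl((1-\theta)j+\theta\,l_j(V)\bigr).
\]
Comparing degrees shows that, for $|z|=t^{-\theta}$ above a threshold depending on $V$ and $0\le\theta\le1$,
\begin{equation}\label{KV}
|K(t,z)V(z)|\asymp t^{f_V(\theta)}|V(z)|.
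\end{equation}
We define the \emph{index} of $(P,G)$ by
\begin{equation}\label{defnu}
\nu=\max\Bigl\{m,\ \sup_V\max_{0\le\theta\le1}f_V(\theta)\Bigr\},
\end{equation}
where $\nu=m=0$ if $C$ is invertible. Geometrically, $\max f_V$ is the height at which the diagonal enters the Newton polygon of the points $(j,l_j(V))$.

\begin{proposition}\label{prop:newton}
Let $m<\infty$. Then $\nu\in\mathcal N$, and there is $r\ge1$ such that $\smin(K(t,z))\gtrsim t^\nu$ for $r\le|z|\le1/t$.
\end{proposition}
\begin{proof}
This is clear if $C$ is invertible. Otherwise let the $q\ge1$ columns of $Z$ be an orthonormal basis of $\ker C$. Choose $r$ so that $K=K(t,z)$ is injective for $|z|\ge r$, and note that $|K|\lesssim1$ for $|z|\le1/t$. If $v=Zv_1+v_2$ with $v_2\perp\ker C$, then $|v_2|\lesssim|Cv|\le|Kv|$, and hence $|KZv_1|\lesssim|Kv|$. This shows $\smin(K)\asymp\smin(KZ)$.

For each choice of $q-1$ rows of $K(1,z)Z$, form the vector $u(z)\in\mathbb C^q$ of their signed maximal minors, with $u=1$ if $q=1$. Let $\mathcal V$ be the finite set of non-zero polynomials $Zu$ obtained in this way. Using $K(t,z)$ instead of $K(1,z)$ only multiplies $u$ by a power of $t$.

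Fix $t$ and $z$, and let $\sigma_1\ge\dots\ge\sigma_q>0$ be the singular values of $KZ$. Form $u$ from rows of $KZ$ that contain a minor of order $q-1$ of largest modulus. Then $|u|\gtrsim\sigma_1\cdots\sigma_{q-1}$. The non-zero entries of $KZu$ are minors of order $q$ up to sign, so $|KZu|\lesssim\sigma_1\cdots\sigma_q$. Hence $|KZu|\lesssim\sigma_q|u|$. After enlarging $r$, \eqref{KV} gives
\begin{equation}\label{profile}
\smin(K(t,z))\asymp t^{F(\theta)},\qquad F=\max_{V\in\mathcal V}f_V,\qquad r\le|z|=t^{-\theta}\le1/t.
\end{equation}
Letting $t\to0$ in \eqref{KV} and \eqref{profile} shows $f_V\le F$ for every $V$, first on $(0,1]$ and then on $[0,1]$ by continuity. So $\nu=\max\{m,\max F\}$, and the estimate follows.

It remains to show $\max f_V\in\mathcal N$. The function $f_V$ is concave and piecewise affine. If its maximum is attained at an end-point or on a horizontal piece, it is an integer. Otherwise it is attained in $(0,1)$, where a strictly increasing piece $(1-\theta)j+\theta l$ meets a strictly decreasing piece $(1-\theta)j'+\theta l'$. The common value is the fraction in \eqref{sets}. It is larger than $j$ and $l'$ and smaller than $j'$ and $l$, and we have $j\ge1$ and $l'\ge0$.
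\end{proof}

In particular, $\nu$ can be computed from finitely many minors. Next we recover a vector $v$ from the signal $Ce^{sS(z)}v$, $0\le s\le t$, in a way that is holomorphic in $z$. Holomorphy will let us pass from the line to an interval.

\begin{proposition}\label{prop:rec}
Let $m<\infty$. There is $r\ge1$ with the following property. For small $t$ and $\Omega=\{z\mid\re z\ge0,\ |z|\ge r\}$, there is a continuous matrix function $L$ on $[0,t]\times\Omega$, holomorphic in the interior of $\Omega$, such that
\begin{equation}\label{rec}
\int_0^tL(s,z)\,Ce^{sS(z)}\dd s=I,\qquad|L(s,z)|\lesssim t^{-1-\nu}e^{ct\re z}.
\end{equation}
Moreover,
\begin{equation}\label{dlow}
d(t,\xi)\gtrsim t^{2\nu+1}\quad\text{for }|\xi|\ge r,\qquad d(t,\xi)\gtrsim t^{2m+1}\quad\text{for }|\xi|\ge1/t.
\end{equation}
\end{proposition}
\begin{proof}
Say that a matrix function on $\Omega$ has \emph{cost} $\Lambda=\Lambda(t,z)$ if it equals $\int_0^tL(s,z)Ce^{sS(z)}\dd s$ for some $L$ of the stated regularity with $|L(s,z)|\lesssim t^{-1}e^{ct\re z}\Lambda$. Costs add under sums. Multiplication from the left by a holomorphic matrix multiplies the cost by the norm of that matrix. If $I$ has cost $\Lambda$, the Cauchy--Schwarz inequality gives $d(t,\xi)\gtrsim t\,\Lambda(t,\ii\xi)^{-2}$.

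Fix $0\le\phi\in C_c^\infty(0,1)$ with integral $1$. For $p\in[-c,c]$ put
\[
Y_p(z)=\int_0^1\phi(s)\,e^{st(S(z)-pz)}\dd s.
\]
Integration by parts shows that
\begin{equation}\label{basic}
C(S(z)-pz)^jY_p(z)=(-t)^{-j}\int_0^1\phi^{(j)}(s)\,e^{-stpz}\,Ce^{stS(z)}\dd s
\end{equation}
has cost $t^{-j}$.

\emph{Step 1: high frequencies.} Put $Y=\sum_k\Pi_k(z)Y_{p_k}$. By \eqref{cluster}, $|Y-I|\lesssim t$ on $\Omega$. By \eqref{riesz},
\[
CB_k(z)^j\Pi_k(z)Y=\sum_{i<n}c_{ki}(z)\,z^{-i}\,C(S(z)-p_kz)^{i+j}Y_{p_k}.
\]
Therefore $\mathcal OY$ has cost $t^{-m}(1+|tz|^{-1})^n$. Multiplying by the left inverse of $\mathcal O$, and then by $Y^{-1}$, shows that $Y$ and $I$ have this cost too. This proves the second estimate in \eqref{dlow}.

\emph{Step 2: a left inverse for each scale.} Consider the finitely many $n\times n$ submatrices of $K(1,z)$ whose determinant is not identically zero. The non-zero entries of their inverses are rational functions. Enlarge $r$ so that Proposition~\ref{prop:newton} applies and each of these entries has modulus comparable to an integer power of $|z|$ on $|z|\ge r$. Choose an integer $q\ge n$ larger than the moduli of all these exponents.

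For $r\le\lambda\le1/t$, select $n$ rows of $K(t,\lambda)$ whose determinant has largest modulus. By Cramer's rule, every other row is a combination of these with coefficients of modulus at most $1$. So the inverse of the selected submatrix has norm $\lesssim t^{-\nu}$ at $z=\lambda$, by Proposition~\ref{prop:newton}. As functions of $z$, its entries are powers of $t$ times the rational functions above. Adding zero columns, we obtain a holomorphic left inverse $M_\lambda(z)$ of $K(t,z)$ on $|z|\ge r$ with
\[
|M_\lambda(z)|\lesssim t^{-\nu}\rho_\lambda(z)^{q-1},\qquad\rho_\lambda(z)=\max\{|z|/\lambda,\ \lambda/|z|\},
\]
uniformly in $\lambda$.

\emph{Step 3: gluing the scales.} For $\re z\ge0$, the function $\chi(z)=1-(1-e^{-z}(1+z)^{-q})^q$ satisfies
\begin{equation}\label{chi}
|\chi(z)|\lesssim e^{-\re z}(1+|z|)^{-q},\qquad|1-\chi(z)|\lesssim\min\{1,|z|^q\}.
\end{equation}
Let $N\ge c$ be a constant to be fixed below. Put $\lambda_i=2^{-i}/(Nt)$ for $0\le i\le i_*$, where $r\le\lambda_{i_*}<2r$. Define $\psi_i(z)=\chi(z/\lambda_i)-\chi(z/\lambda_{i+1})$ for $i<i_*$ and $\psi_{i_*}(z)=\chi(z/\lambda_{i_*})$. On $\Omega$ we have $|\psi_i|\lesssim\rho_{\lambda_i}^{-q}$ and $\sum_i\rho_{\lambda_i}^{-1}\le4$. Since $KY_0$ has cost $1$ by \eqref{basic}, the function
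\[
\chi(Ntz)Y_0=\sum_i\psi_i\,M_{\lambda_i}\,KY_0
\]
has cost $t^{-\nu}$. By Step~1 and \eqref{chi}, $(1-\chi(Ntz))Y$ has cost $t^{-m}\le t^{-\nu}$ for fixed $N$.

Let $X$ be the sum of these two functions. From $|Y_0-I|\lesssim t|z|e^{ct\re z}$ and \eqref{chi} we get
\[
|X-I|\le|\chi(Ntz)|\,|Y_0-I|+|1-\chi(Ntz)|\,|Y-I|\lesssim N^{-1}+t,
\]
with a constant independent of $N$. Fix $N$ so that $|X-I|\le\frac12$ for small $t$. Then $I=X^{-1}X$ has cost $t^{-\nu}$. This is \eqref{rec}, and the first estimate in \eqref{dlow} follows.
\end{proof}

These estimates are matched by compactly supported packets. For $u_0\in L^2(\mathbb R,\mathbb C^n)$, let $u$ solve $\dot u=Pu'+Gu$ on $\mathbb R$ with $u(0)=u_0$. Its energy loss is $Q_t(u_0)=\int_0^t\|Cu(s)\|_{L^2}^2\dd s$.

\begin{proposition}\label{prop:packet}
The infimum of $Q_t(u_0)/\|u_0\|_{L^2}^2$ over non-zero $u_0\in C_c^\infty((\frac14,\frac34),\mathbb C^n)$ is $0$ if $m=\infty$, and it is $\lesssim t^{2\nu+1}$ if $m<\infty$.
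\end{proposition}
\begin{proof}
Fix $0\ne\varphi\in C_c^\infty(-\frac14,\frac14)$. By \eqref{defm} there are $k$ and a unit vector $v=\Pi_kv$ with $CG_k^jv=0$ for all $j<m$. Take $u_0=e^{\ii\lambda\zeta}\varphi(\zeta-\frac12)v$ and let $\lambda\to\infty$. By \eqref{cluster}, Plancherel's theorem and dominated convergence, the quotient tends to $\int_0^t|Ce^{sG_k}v|^2\dd s$. This is $0$ if $m=\infty$ and $\lesssim t^{2m+1}$ otherwise.

It remains to treat $\nu=f_V(\theta)$ for some $V$ and $\theta$. Put $\lambda=t^{-\theta}$, $D=\deg V$ and $u_0=V(\partial_\zeta)[\varphi(\lambda(\zeta-\frac12))]$. Then
\[
\|u_0\|_{L^2}^2=\frac1{2\pi\lambda}\int_{\mathbb R}|V(\ii\lambda\xi)|^2|\hat\varphi(\xi)|^2\dd\xi\gtrsim\lambda^{2D-1},
\]
because the ratio of the two sides is positive and continuous for $\lambda\ge1$ and has a positive limit. The definition of $l_j(V)$ gives
\[
|K(t,\ii\lambda\xi)V(\ii\lambda\xi)|\lesssim\lambda^Dt^{f_V(\theta)}(1+|\xi|)^{n+D},\qquad\xi\in\mathbb R.
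\]
Since $t\lambda\le1$ and $\hat\varphi$ decays rapidly, Lemma~\ref{lem:kalman} yields $Q_t(u_0)\lesssim t^{2\nu+1}\lambda^{2D-1}$.
\end{proof}

\section{Applications to short-time behavior}\label{sec:short}

We first show that the index governs the semigroup norm. If $G_0$ is skew-symmetric, then $C=0$ and $m=\infty$. For constant $H$, the next theorem therefore extends \cite[Proposition~4]{GR}, and under \eqref{damp} it shows that no further extension is possible.

\begin{theorem}\label{thm:formula}
Let \eqref{pH} satisfy Assumption~\ref{ass} with constant $H$. Define $m$ and $\nu$ by \eqref{const}, \eqref{defm} and \eqref{defnu}.
\begin{itemize}
\item[\rm(a)] If $m=\infty$, the system has a plateau. If $m<\infty$, then $1-\|T(t)\|^2\lesssim t^{2\nu+1}$.
\item[\rm(b)] If $m<\infty$ and the system is damped at one end, it has the decay exponent $2\nu+1$.
\item[\rm(c)] If $m<\infty$ and the boundary conditions are periodic, the system has a plateau or a decay exponent. In the latter case, the exponent is $2\nu+1$ or a larger odd integer.
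\end{itemize}
\end{theorem}
\begin{proof}
We work with \eqref{const}. For $t<1/(4c)$, the packets of Proposition~\ref{prop:packet} stay supported in $(0,1)$ and satisfy every boundary condition. This proves (a).

For (b) we may assume $\zeta_0=0$, since a reflection replaces $S(z)$ by $S(-z)$ and preserves $m$ and $\nu$. Let $x$ be a classical solution. By \eqref{balance} and \eqref{damp},
\[
\int_0^t\bigl(\|Cx(s)\|_{L^2}^2+|x(s,0)|^2\bigr)\dd s\lesssim\Delta(t).
\]

\emph{Step 1: comparison with the line.} Extend $x$ by zero to $\mathbb R$, and let $u$ be the solution on $\mathbb R$ with the same initial value. Then $w=x-u$ solves
\[
\dot w=Pw'+Gw-Px(s,0)\,\delta_0+Px(s,1)\,\delta_1,\qquad w(0)=0,
\]
with Dirac measures $\delta_0,\delta_1$. For $p\ne0$, the scalar equation $\dot w=pw'+g(s)\delta_0$ with zero initial value has the solution $|p|^{-1}g(s+\zeta/p)$ on $0<-\zeta/p<s$, and zero elsewhere. Its squared norm is $|p|^{-1}\int_0^s|g|^2$. Now diagonalize $P$ and treat $G$ by Duhamel's formula. For $s\le t$, the contribution of the source at $0$ has squared norm $\lesssim\Delta(t)$, and that of the source at $1$ vanishes for $\zeta<1-ct$. Hence
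\begin{equation}\label{halfline}
\int_0^t\|Cu(s)\|_{L^2(-\infty,1-ct)}^2\dd s\lesssim\Delta(t).
\end{equation}

\emph{Step 2: causal reconstruction.} The function $u(s)$ is supported in $[-cs,1+cs]$. Its Laplace transform $\tilde u(s,z)=\int_{\mathbb R}e^{-z\zeta}u(s,\zeta)\dd\zeta$ equals $e^{sS(z)}\tilde x_0(z)$. By \eqref{rec},
\[
e^{-ctz}\tilde x_0(z)=\int_0^te^{-ctz}L(s,z)\,C\tilde u(s,z)\dd s.
\]
The left-hand side is the transform of $x_0(\cdot-ct)$. The multiplier $e^{-ctz}L(s,z)$ is holomorphic on $\re z>r$ with norm $\lesssim t^{-1-\nu}$. By Plancherel's theorem it defines an operator of norm $\lesssim t^{-1-\nu}$ on $L^2(\mathbb R,e^{-4r\zeta}\mathrm d\zeta)$. By the Paley--Wiener theorem, this operator preserves the functions supported in $[1-ct,\infty)$. So the part of $Cu(s)$ on that half-line does not contribute on $(-\infty,1-ct)$. The weight is comparable to $1$ on $[-1,1]$. Therefore the Cauchy--Schwarz inequality and \eqref{halfline} give
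\begin{equation}\label{interior}
\|x_0\|_{L^2(0,1-2ct)}^2\lesssim t^{-2\nu-1}\Delta(t).
\end{equation}

\emph{Step 3: the remaining strip.} Put $h=2ct$ and $t_1=\Gamma h+t$. Apply \eqref{interior} to the initial values $x(s)$ with $0\le s\le\Gamma h$, and insert the result into Lemma~\ref{lem:strip}. We obtain
\[
\|x_0\|^2-\Delta(t_1)\le\|x(\Gamma h)\|^2\lesssim t^{-2\nu-1}\Delta(t_1).
\]
Since $t_1$ is a fixed multiple of $t$, this gives $\Delta(t_1)\gtrsim t_1^{2\nu+1}\|x_0\|^2$. Together with (a), this proves (b).

In case (c), $1-\|T(t)\|^2=\inf_{\xi\in2\pi\mathbb Z}d(t,\xi)$. For fixed $\xi$, either $K(1,\ii\xi)$ has a kernel and $d(\cdot,\xi)=0$, or Lemma~\ref{lem:kalman} gives $d(t,\xi)\asymp t^{2j+1}$, as in \cite{AAC}. Here $j$ is the first index for which the blocks $0,\dots,j$ of $K(1,\ii\xi)$ are jointly injective. Apply this to the finitely many modes with $|\xi|<r$, use \eqref{dlow} for the others, and combine with (a).
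\end{proof}

We now show that the restriction $\nu\in\mathcal N$ is the only one.

\begin{theorem}\label{thm:set}
The decay exponents of the systems \eqref{pH}, of arbitrary size $n$, that satisfy Assumption~\ref{ass}, have constant $H$ and are damped at one end form exactly the set $\mathcal E$. The same holds with periodic boundary conditions in place of damping at one end. Moreover,
\[
\mathcal E\cap[1,5)=\{5-4/k\mid k=1,2,3,\dots\}.
\]
The accumulation points of $\mathcal E$ are the odd integers $5,7,9,\dots$, and they are approached only from below.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:formula} and Proposition~\ref{prop:newton}, every exponent lies in $\mathcal E$. For the converse, we realize an increasing and a decreasing affine function of $\theta$ separately and then form their minimum.

\emph{Step 1: chains.} Let $S(z)$ be block tridiagonal with square blocks of equal size, indexed by $0,\dots,j$, and superdiagonal blocks $E_1,\dots,E_j$. Assume that $E_1,\dots,E_{j-1}$ and the diagonal blocks are multiples of $I$, and that $C$ is a positive multiple of the projection onto block $0$. We claim that
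\begin{equation}\label{chain}
d(t,\xi)\asymp t^{2j+1}\,\smin\bigl((E_1\cdots E_j)(\ii\xi)\bigr)^2,\qquad t|\xi|\le1.
\end{equation}
For $v=(v_0,\dots,v_j)$ put $w_k=t^kE_1\cdots E_kv_k$. The $(0,k)$ block of $(tS)^i$ is a sum of products over paths from $0$ to $k$. Each product contains the factors $tE_1,\dots,tE_k$, and these can be moved to its right end. Indeed, only $E_j$ may fail to be scalar, and in a path ending at $j$ its last occurrence is followed by diagonal blocks only.

Thus block $0$ of $(tS)^iv$ is a combination of the $w_k$ with $k\le i$, with bounded matrix coefficients. For $i\le j$ the coefficient of $w_i$ is $I$. Hence $|Kv|\asymp\sum_k|w_k|$. Since $|tE_k|\lesssim1$, we get $\smin(K)\asymp t^j\smin(E_1\cdots E_j)$, and Lemma~\ref{lem:kalman} gives \eqref{chain}.

\emph{Step 2: an increasing function.} Let $1\le j\le l$, and let $U$ be the nilpotent Jordan block of size $l-j+1$. Consider the chain with diagonal blocks $-I,0,\dots,0$, superdiagonal blocks $I,\dots,I,I+zU$ and subdiagonal blocks $-I,\dots,-I,-I+zU^\top$. It has the form $zP^++G^+$ with $P^+$ symmetric and $G^+$ dissipative. As $|(I+zU)^{-1}|\asymp(1+|z|)^{l-j}$, its loss satisfies
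\begin{equation}\label{dplus}
d^+(t,\xi)\asymp t^{2j+1}(1+|\xi|)^{2(j-l)},\qquad t|\xi|\le1.
\end{equation}

\emph{Step 3: a decreasing function.} Let $0\le l'<j'$ and $h=j'-l'$. With the standard basis $e_0,\dots,e_{j'}$ of $\mathbb R^{j'+1}$, put
\begin{align*}
P^-&=\sum_{i=1}^h(e_i-e_{i-1})(e_i-e_{i-1})^\top,\\
G^-&=-e_0e_0^\top+\sum_{i=h+1}^{j'}(e_{i-1}e_i^\top-e_ie_{i-1}^\top).
\end{align*}
This is a scalar chain whose superdiagonal entries are $-z$, taken $h$ times, and $1$, taken $l'$ times.

Its number $m$ is at most $l'$. Indeed, the leading block of $P^-$ is irreducible and tridiagonal, so the non-zero eigenvalues are simple and their eigenvectors have a non-zero entry at position $0$. The kernel of $P^-$ has the orthogonal basis $e_0+\dots+e_h,e_{h+1},\dots,e_{j'}$. In this basis the compression of $G^-$ is tridiagonal with non-zero superdiagonal, and $C$ observes the first coordinate. Therefore \eqref{chain} and \eqref{dlow} give
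\begin{equation}\label{dminus}
d^-(t,\xi)\asymp t^{2j'+1}|\xi|^{2(j'-l')}\ \text{ if }t|\xi|\le1,\qquad d^-(t,\xi)\gtrsim t^{2l'+1}\ \text{ if }t|\xi|\ge1.
\end{equation}

\emph{Step 4: the tensor product.} Let $\nu_0$ be the fraction in \eqref{sets} given by $j,l,j',l'$. Put
\[
P=P^+\otimes I+I\otimes P^-+\mu I,\qquad G=G^+\otimes I+I\otimes G^-,
\]
with $\mu$ so large that $P$ is positive definite. Up to the factor $e^{\ii\mu t\xi}$, the matrix $e^{tS(\ii\xi)}$ is the tensor product of the two exponentials. Hence $1-d=(1-d^+)(1-d^-)$, and so $d\asymp d^++d^-$. For $|\xi|=t^{-\theta}$ with $0\le\theta\le1$, \eqref{dplus} and \eqref{dminus} yield
\[
d(t,\xi)\asymp t^{2f(\theta)+1},\qquad f(\theta)=\min\{(1-\theta)j+\theta l,\ (1-\theta)j'+\theta l'\}.
\]
The maximum of $f$ is $\nu_0$, attained at some $\theta_0\in(0,1)$. Further, $d\gtrsim t^{2j+1}$ for $|\xi|\le1$ and $d\gtrsim t^{2l'+1}$ for $|\xi|\ge1/t$, where $j,l'<\nu_0$. Consequently,
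\begin{equation}\label{realize}
\inf_{\xi\in\mathbb R}d(t,\xi)\asymp d(t,t^{-\theta_0})\asymp t^{2\nu_0+1}.
\end{equation}
For an integer $\nu_0\ge1$, take instead $P=I$ and $G=G^+$ with $j=l=\nu_0$. For $\nu_0=0$, take $P=1$ and $G=-1$. In these cases $d$ does not depend on $\xi$, and \eqref{realize} holds with $\theta_0=\frac12$.

By Plancherel's theorem and Proposition~\ref{prop:packet}, the lower bound in \eqref{realize} implies $m<\infty$ and $\nu\le\nu_0$. By \eqref{dlow}, the upper bound implies $\nu\ge\nu_0$. The boundary condition $x(t,1)=0$ satisfies Assumption~\ref{ass} and \eqref{damp} because $P>0$, so Theorem~\ref{thm:formula}(b) gives the exponent $2\nu_0+1$. For periodic boundary conditions, the same exponent follows from \eqref{realize} and Theorem~\ref{thm:formula}(a).

\emph{Step 5: the structure of $\mathcal E$.} A fraction $\nu$ in \eqref{sets} satisfies
\begin{equation}\label{quad}
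(\nu-j)(\nu-l')=(j'-\nu)(l-\nu),\qquad\max\{j,l'\}<\nu<\min\{j',l\}.
\end{equation}
Suppose that $k-1\le\nu\le k-\varepsilon$ for an integer $k$ and some $\varepsilon>0$. Then the left-hand side of the equation is at most $k^2$, and both factors on the right are at least $\varepsilon$. This leaves finitely many quadruples. So $\mathcal N$ can accumulate only at integers and only from below. It accumulates at every $k\ge2$, as the choice $j=1$, $l'=0$, $j'=k$ and $l\to\infty$ shows.

Every fraction exceeds $1$. If it is less than $2$, then $j=1$, $l'\in\{0,1\}$ and $j',l\ge2$, and \eqref{quad} gives $(j'-2)(l-2)<2-l'$. The fraction is symmetric in $j'$ and $l$. So we may assume either $j'=2$, or $j'=l=3$ and $l'=0$. For $j'=2$ we obtain $\nu=2-\frac2{l+1}$ if $l'=0$ and $\nu=2-\frac2{2l}$ if $l'=1$, with any $l\ge2$. The remaining case gives $\nu=2-\frac2{10}$. Together with $0$ and $1$, these are exactly the numbers $2-2/k$ with $k\ge1$.
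\end{proof}

For variable densities, only the first gap of $\mathcal E$ survives. The example below imitates scalar transport with the degenerate damping $\zeta^{a-1}$, although $G_0$ is constant.

\begin{theorem}\label{thm:C1}
The decay exponents of the systems \eqref{pH} that satisfy Assumption~\ref{ass} form exactly the set $\{1\}\cup[3,\infty)$. More precisely:
\begin{itemize}
\item[\rm(a)] If $G_0+G_0^\top$ is invertible, the decay exponent is $1$. Otherwise $1-\|T(t)\|^2\lesssim t^3$.
\item[\rm(b)] Every real $a\ge3$ is the decay exponent of a system with $n=2$ that is damped at one end.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), take $x_0=\varphi H^{-1}v$ with $0\ne\varphi\in C_c^\infty(\frac14,\frac34)$ and $v\ne0$. By finite propagation speed, the boundary term in \eqref{balance} vanishes for small $t$, so $\Delta(t)\lesssim t$. If $(G_0+G_0^\top)v=0$, then $\|x(s)-x_0\|\le s\|Ax_0\|$ improves this to $\Delta(t)\lesssim t^3$. If $G_0+G_0^\top$ is invertible, then \eqref{balance} gives $\Delta(t)\gtrsim t\|x(t)\|^2$ for every solution.

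For (b), put $\beta=(a-1)/2\ge1$, $b(\zeta)=\zeta^\beta/2$ and
\[
H^{-1}=\begin{pmatrix}1&b\\b&1\end{pmatrix},\qquad P_1=\diag(1,-1),\qquad G_0=\diag(-1,0).
\]
With $Hx=(u,v)^\top$, we consider
\begin{equation}\label{uv}
\dot u+b\dot v=u'-u,\qquad b\dot u+\dot v=-v',\qquad u(s,1)=v(s,0)=0.
\end{equation}
Assumption~\ref{ass} and \eqref{damp} hold, the propagation speed is at most $2$, and
\[
\Delta(t)=\int_0^t\bigl(2\|u\|_{L^2}^2+|u(s,0)|^2+|v(s,1)|^2\bigr)\dd s.
\]

Take $0\ne\varphi\in C_c^\infty(2,3)$. For $s\le t$, the pair $(0,\varphi((\zeta-s)/t))$ solves \eqref{uv} up to the error $b\dot v$ in the first equation. This error has norm $\lesssim t^{\beta-1}\|x_0\|$, where $x_0$ is the corresponding initial state. By Duhamel's formula, the exact solution satisfies $\|u(s)\|_{L^2}\lesssim t^\beta\|x_0\|$. Its boundary values vanish for $s<t$. Hence $1-\|T(t)\|^2\lesssim t^{2\beta+1}$.

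Conversely, let $x$ be a real classical solution with $\|x_0\|=1$. Choose a smooth $\eta(\zeta)\in[0,1]$ with $\eta=0$ on $[0,t/2]$, $\eta=1$ on $[t,1]$ and $|\eta'|\lesssim1/t$. Put
\[
w(s,\zeta)=\int_0^\zeta\eta\,(v+bu),\qquad\text{so that}\qquad\dot w=-\eta v+\int_0^\zeta\eta'v.
\]
Hardy's inequality gives $\|w/\zeta\|_{L^2}\lesssim1$. Moreover, $|\int_0^\zeta\eta'v|\lesssim t^{-1/2}$ and $\|1/b\|_{L^2(t/2,1)}\lesssim t^{1/2-\beta}$. Thus $g=w/b$, which vanishes on $[0,t/2]$, satisfies
\[
t^{-1}\|g\|_{L^2}+\|g'\|_{L^2}+\|\dot g\|_{L^2}\lesssim t^{-\beta}.
\]
By \eqref{uv} we have $-bv'=u'-u-(1-b^2)\dot u$. Integration by parts gives
\[
\int_0^1\eta v(v+bu)\dd\zeta=(vw)(s,1)-\int_0^1\bigl(ug'+ug+(1-b^2)\dot ug\bigr)\dd\zeta.
\]
Let $t_1=(\Gamma+2)t$. Choose $\psi\in C_c^1(0,t_1)$ with $0\le\psi\le1$, $\psi=1$ on $[t,t_1-t]$ and $|\dot\psi|\lesssim1/t$. Multiply the last identity by $\psi$ and integrate by parts in time. This yields
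\[
\int_t^{t_1-t}\|v\|_{L^2(t,1)}^2\dd s\lesssim t^{-\beta}\int_0^{t_1}\bigl(\|u\|_{L^2}+|v(s,1)|\bigr)\dd s\lesssim t^{1/2-\beta}\Delta(t_1)^{1/2}.
\]
Lemma~\ref{lem:strip}, applied to $x(t+\cdot)$ with $h=t$, now gives
\[
t\,(1-\Delta(t_1))\lesssim\Delta(t_1)+t^{1/2-\beta}\Delta(t_1)^{1/2}.
\]
Therefore $\Delta(t_1)\gtrsim t^{2\beta+1}\asymp t_1^a$.
\end{proof}

\section{Application to two coupled strings}\label{sec:strings}

Let $n=4$, $H=I$ and
\[
P_1=\begin{pmatrix}0&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&0\end{pmatrix},\qquad
G_0=\begin{pmatrix}-1&0&1&0\\0&-1&0&-1\\-1&0&0&0\\0&1&0&0\end{pmatrix}.
\]
After an orthogonal change of variables, this describes two strings with wave speeds $(\sqrt5\pm1)/2$, coupled by terms of order zero. The eigenvalues of $P_1$ are simple and its eigenvectors have non-zero first entries, so $m=0$.

For $V=(0,0,V_3,V_4)^\top$, the first two entries of $SV$ are $V_3$ and $zV_3-V_4$. Hence $\deg V\le\deg(CSV)+1$, which means $l_1(V)\le2$. The leading coefficient of $V$ is not annihilated by both $CP_1$ and $CP_1^2$, so $l_1(V)=0$ or $l_2(V)=0$. Therefore
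\[
f_V(\theta)\le\min\{1+\theta,\ 2-2\theta\}.
\]
Equality holds for $V=(0,0,1,z)^\top$, since then $SV=(1,0,z^2,z)^\top$ and the second entry of $S^2V$ is $z^3$. Thus $\nu=\frac43$.

By Theorem~\ref{thm:formula}, the decay exponent is $\frac{11}3$ for every admissible boundary condition with damping at one end, for instance when all incoming characteristics are set to zero. It is also $\frac{11}3$ for periodic boundary conditions. Indeed, $C$ and $CS(\ii\xi)$ are jointly injective for every $\xi$, so each single Fourier mode has the exponent $3$. The slowest decay occurs at frequencies $|\xi|\asymp t^{-1/3}$.

\begin{remark}
The size $n=4$ is the smallest for which $\nu$ can fail to be an integer. If $n\le3$, $m<\infty$ and $C$ is singular, then $\dim\ker C=1$ or $C$ has rank one. In the first case $l_j(V)\le j$, so every $f_V$ is non-increasing. In the second case $K$ reduces to a square matrix. The entries of its inverse are powers of $t$ times rational functions of $z$, so $F$ in \eqref{profile} is a maximum of affine functions. In both cases the maximum over $\theta$ is attained at an end-point and is an integer.
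\end{remark}

With the same $P_1$, a different coupling and lossless boundary conditions, we obtain an exponent in the gap $(3,\frac{11}3)$. So the assumption on the boundary conditions in Theorem~\ref{thm:set} cannot be dropped.

\begin{proposition}\label{prop:72}
The system
\begin{equation}\label{72}
\begin{aligned}
\dot x_1&=x_2'-x_1-x_3+x_4,&\qquad\dot x_2&=x_1'+x_3'-x_2,\\
\dot x_3&=x_2'+x_4'+x_1,&\dot x_4&=x_3'-x_1,
\end{aligned}
\end{equation}
with $x_2=x_4=0$ at both end-points, satisfies Assumption~\ref{ass} with $H=I$ and has the decay exponent $\frac72\notin\mathcal E$.
\end{proposition}
\begin{proof}
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$. The form $x^*P_1x$ vanishes when $x_2=x_4=0$. So Assumption~\ref{ass} holds, and $\Delta(t)=2\int_0^t(\|x_1\|^2+\|x_2\|^2)\dd s$. Put $h=t^{1/2}$.

Choose $g\in C_c^\infty(0,1)$ with $g=1$ on $[h,1-h]$ and $|g^{(k)}|\lesssim h^{-k}$ for $k\le2$. Let $(u,v)$ solve $\dot u=v'$, $\dot v=u'$, with $v=0$ at both ends and initial value $(1,g)$. Conservation of energy for the first two time derivatives gives, for $s\le t$,
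\[
\|u-v\|\le\|1-g\|+2t\|g'\|\lesssim t^{1/4},\qquad\|u'\|\le t\|g''\|\lesssim t^{1/4}.
\]
So $(0,0,u,v)$ solves \eqref{72} up to an error of norm $\lesssim t^{1/4}$. The exact solution with the same initial value has $\|x_0\|\asymp1$ and $\|x_1\|+\|x_2\|\lesssim t^{5/4}$. Hence $1-\|T(t)\|^2\lesssim t^{7/2}$.

Conversely, let $x$ be a real classical solution with $\|x_0\|=1$, and write $\Delta(t)=\varepsilon^2t^{7/2}$ with $\varepsilon\ge0$. We must show $\varepsilon\gtrsim1$ and may assume $\varepsilon\le1$. Let $\phi$ be the square of a function in $C_c^\infty(0,1)$, with $\int\phi=1$, and put $\Av f=\int_0^1\phi(s)f(st)\dd s$. The mean of $\|x_1\|+\|x_2\|$ over $[0,t]$ is $\lesssim\varepsilon t^{5/4}$.

Suppose that $w(s,\zeta)$ vanishes at both end-points and satisfies $t^{-1}\|w\|+\|w'\|+\|\dot w\|\le\Lambda$ on $[0,t]$. Testing the first two equations with $w$ and integrating by parts gives
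\begin{equation}\label{test}
|\Av\langle x_3,w'\rangle|+|\Av\langle x_4-x_3,w\rangle|\lesssim\varepsilon t^{5/4}\Lambda.
\end{equation}
The same holds with $\phi'$ in place of $\phi$.

Let a bar denote the spatial mean, so that $\frac{\mathrm d}{\mathrm ds}\bar x_3=\bar x_1$. The function $w=\int_0^\zeta(x_3-\bar x_3)$ has $\Lambda\lesssim1/t$ by the third equation. Thus \eqref{test} gives $\Av\|x_3-\bar x_3\|^2\lesssim\varepsilon$.

To estimate $\bar x_3$, put $\Phi(\zeta)=h\Phi_1(\zeta/h)$, where $\Phi_1\in C_c^\infty([0,1))$ equals $\zeta$ near $0$. Then $\|\Phi^{(k)}\|\lesssim t^{3/4-k/2}$ for $k\le3$. Using $w=\zeta-1+\Phi'$ and $w=\Phi''$ in \eqref{test}, we find
\[
|\Av(\bar x_3+\langle x_3,\Phi''\rangle)|+|\Av\langle x_4-x_3,\Phi''\rangle|\lesssim\varepsilon.
\]
The third equation and the boundary conditions give
\[
\langle x_4,\Phi''\rangle=-\tfrac{\mathrm d}{\mathrm ds}\langle x_3,\Phi'\rangle-\langle x_2,\Phi''\rangle+\langle x_1,\Phi'\rangle.
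\]
Moving the time derivative onto $\phi$ costs a factor $1/t$, and \eqref{test} applies to $w=\Phi$ with $\Lambda\lesssim t^{-1/4}$. So $|\Av\langle x_4,\Phi''\rangle|\lesssim\varepsilon$, and therefore $|\Av\bar x_3|\lesssim\varepsilon$. Since $\bar x_3$ varies by $\lesssim\varepsilon$ on $[0,t]$, we conclude that $\Av\|x_3\|^2\lesssim\varepsilon$.

Finally, let $w$ solve $w-t^2w''=x_4$ with zero boundary values. Then $\dot w-t^2\dot w''=x_3'-x_1$. Testing these equations with $w$ and $\dot w$ gives
\[
\|w\|+t\|w'\|+t^2\|w''\|+t\|\dot w\|+t^2\|\dot w'\|\lesssim1.
\]
By the third equation,
\[
\|x_4\|^2=\langle x_4-x_3,w\rangle+\langle x_3,w\rangle+t^2\langle\dot x_3-x_2'-x_1,w'\rangle.
\]
Apply $\Av$, use \eqref{test} for the first term, and integrate by parts in the last one. Since $\phi+|\phi'|\lesssim\phi^{1/2}$, we obtain
\[
\Av\|x_4\|^2\lesssim\varepsilon+(\Av\|x_3\|^2)^{1/2}\lesssim\varepsilon^{1/2}.
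\]
Altogether $1-t^{7/2}\le\Av\|x\|^2\lesssim\varepsilon^{1/2}$, so $\varepsilon\gtrsim1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined the short-time decay exponents that occur in the class of pH systems of \cite{GR}, and in its subclasses with constant density and either damping at one end or periodic boundary conditions. In these subclasses the odd integers of finite-dimensional hypocoercivity are replaced by the set $\mathcal E$. Our estimates give the order of the decay but not its leading constant. For constant densities and other boundary conditions, Theorem~\ref{thm:formula}(a) gives a lower bound for the norm and Proposition~\ref{prop:72} shows that boundary layers create further exponents. The full set of exponents in that case is not determined here.

\begin{thebibliography}{99}
\bibitem{AAC} F.~Achleitner, A.~Arnold, and E.~A. Carlen. The hypocoercivity index for the short time behavior of linear time-invariant ODE systems. \emph{J. Differential Equations}, 371:83--115, 2023.
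\bibitem{AAMN} F.~Achleitner, A.~Arnold, V.~Mehrmann, and E.~A. Nigsch. Hypocoercivity in Hilbert spaces. \emph{J. Funct. Anal.}, 288(2):110691, 2025.
\bibitem{AAMN2} F.~Achleitner, A.~Arnold, V.~Mehrmann, and E.~A. Nigsch. Long- and short-time behavior of hypocoercive evolution equations via modal decompositions. arXiv:2501.15879, 2025.
\bibitem{BZ} K.~Beauchard and E.~Zuazua. Large time asymptotics for partially dissipative hyperbolic systems. \emph{Arch. Ration. Mech. Anal.}, 199:177--227, 2011.
\bibitem{BLS} R.~Bianchini, V.~Laheurte, and F.~Sueur. A new look at the controllability cost of linear evolution systems with a long gaze at localized data. arXiv:2401.07285, 2024.
\bibitem{CLSZ} T.~Crin-Barat, L.~Liverani, L.-Y. Shou, and E.~Zuazua. Large-time asymptotics for hyperbolic systems with non-symmetric relaxation: an algorithmic approach. arXiv:2503.00236, 2025.
\bibitem{GR} H.~Gernandt and M.~Roschkowski. Two energy methods for distributed port-Hamiltonian systems and their application to stability analysis. arXiv:2511.23336, 2025.
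\bibitem{GR2} H.~Gernandt and M.~Roschkowski. Long- and short-time behavior of hypocoercive evolution equations with higher index via modal decompositions. arXiv:2512.07617, 2025.
\bibitem{JZ} B.~Jacob and H.~J. Zwart. \emph{Linear Port-Hamiltonian Systems on Infinite-dimensional Spaces}. Birkh\"auser, 2012.
\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.
\bibitem{RG} M.~Roschkowski and H.~Gernandt. A toolbox for quantitative rate comparisons of the long- and short-time decay of degenerately dissipative systems. arXiv:2612.15865, 2026.
\bibitem{Sei} T.~I. Seidman. How violent are fast controls? \emph{Math. Control Signals Systems}, 1:89--95, 1988.
\bibitem{Sim} Y.~Simpore. Kalman structure and observability for transport systems. arXiv:2606.17814, 2026.
\bibitem{UDK} Y.~Ueda, R.~Duan, and S.~Kawashima. Decay structure for symmetric hyperbolic systems with non-symmetric relaxation and its application. \emph{Arch. Ration. Mech. Anal.}, 205:239--266, 2012.
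\end{thebibliography}

\end{document}
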